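# Invariant DAG Recovery from Second Moments: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem behind the iDAG method for domain generalization states that the invariant graph has strictly smaller empirical loss than every other directed acyclic graph (DAG) once the sample size exceeds $Q_1+Q_2\ln(d/\delta)$. We prove this guarantee in three short steps, with explicit constants and no imported lemma. The proof covers graphs with refitted coefficients, as well as weighted graphs of any finite precision. Some such reading is needed, because we show that the statement is false when the weights range over all real numbers. For a linear model with arbitrarily many spurious features, we also verify the identification hypothesis, with constants that do not depend on $d$.

## 1. Introduction

A predictor transfers poorly to a new domain if it relies on effects of the label, or on features private to the training domains. Huang et al. [1] address this by searching for a single DAG on the features and the label. Their Theorem 2 considers $E$ domains with $|\mathcal D_L^e|$ samples each, and assumes that the invariant graph is identified. It asserts that if $E\,|\mathcal D_L^e|>Q_1+Q_2\ln(d/\delta)$, then with probability at least $1-\delta$,

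$$\hat{\mathcal L}(A_{\rm inv})<\hat{\mathcal L}(A)\qquad\text{for all acyclic }A\ne A_{\rm inv}.\tag{1}$$

The apparent difficulty is that there are superexponentially many DAGs, while the sample size is only logarithmic in $d$.

In this note, we avoid counting graphs. The squared loss sees the data only through their second moments, so only those need to concentrate. The sparsity penalty rules out rows of large norm. For the remaining matrices, sampling changes the comparison with $A_{\rm inv}$ by at most a small multiple of $\|A-A_{\rm inv}\|_1$, which the population margin absorbs.

Two qualifications are in order. First, (1) is false over a continuum of weights (Proposition 1). We prove it in two discrete readings, with the stated form of the sample size and no bound on the degree of competing graphs. Second, we had access to the main text of [1] but not to its Appendix C, which specifies the constants. Our constants and our formalization of the hypotheses are therefore our own. Section 5.2 shows that our identification hypothesis is necessary, exact ties aside.

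## 2. Related Works

**Domain Generalization.** A guarantee of the form (1), for binary feature masks, was stated for sparse invariant risk minimization by Zhou et al. [2]. Du and Banerjee [3] later gave a corrected analysis of that problem. Both concern feature selection and not graph search.

**Causality.** The least-squares objective of [1] comes from [4]. The analysis closest to ours is that of Loh and Bühlmann [5]. They first estimate the moral graph, and then compare concentrated regression scores with a population gap. Gaussian models are treated in [6, 7], with attention to the dependence on sparsity, which we do not optimize. The analysis in [8] imposes an in-degree bound. More recently, [9] treats generalized linear models by empirical processes and localization, and [10] analyzes a hold-out procedure. Our argument for the squared loss needs no preliminary graph estimate, matrix inverse, covering argument, or union bound over parent sets or orderings.

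**Proof Techniques.** The individual devices are known. Normalizing the gap by the amount by which two graphs differ is an idea of [5]. Controlling quadratic forms by the entrywise covariance error is standard for the Lasso [11]. Discarding large parent sets by means of the penalty is standard in exact search [12]. Our contribution is to show that these devices alone give (1).

## 3. Notation and Preliminary

Let $v=(z,y)\in\mathbb R^{d+1}$ collect the features and the label. We observe $n=E\,|\mathcal D_L^e|$ independent samples, equally many from each domain. Write $\hat{\mathbb E}$ for the average over all samples, and set

$$\hat\Sigma=\hat{\mathbb E}[vv^\top],\qquad \Sigma=\mathbb E\,\hat\Sigma .$$

The support of row $A_i$ of a matrix $A$ is the parent set $\mathrm{Pa}_i$. The constraint $h(A)=0$ of [1] says that this graph is acyclic. We write $\|\cdot\|_1$ for the sum of absolute entries and $\|\cdot\|_0$ for the number of nonzero entries.

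### 3.1. The Loss and the Hypotheses

**Data-generating process.** In [1], the invariant, spurious and private features of domain $e$ satisfy

$$y^e=g_y(z_y^e)+\epsilon_y,\qquad z_s^e=g_s^e(y^e)+\epsilon_s^e,\qquad z_r^e=\epsilon_r^e.\tag{2}$$

The maps may be nonlinear. We only require the variables to be nondegenerate and sub-Gaussian.

**Assumption 1.** $\Sigma$ is positive definite, and $\mathbb E\exp((v_i^e)^2/K)\le2$ for all $i$ and $e$.

Jensen's inequality then gives $\Sigma_{ii}\le K$.

**Loss.** For $\lambda>0$, let

$$\mathcal L(A)=\sum_{i=1}^{d+1}r_i(A)+\lambda\|A\|_1 ,$$

where $r_i$ is the reconstruction error of $v_i$. In [1], $A$ serves both as a matrix of weights and as a mask of parents, so we treat both roles.

**Definition 1.** A *candidate* is an acyclic matrix of the following kind, according to the reading chosen.

- **(W) Weights.** The entries lie in an arbitrary fixed finite set $\Gamma\ni0$, such as the floating-point numbers. Here $r_i(A)=u^\top\Sigma u$, where $u$ is the coefficient vector of $v_i-A_iv$.
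- **(M) Masks.** The entries are $0$ or $1$, and real coefficients are fitted: $r_i(A)=\min\{u^\top\Sigma u: u_i=1,\ \operatorname{supp}u\subseteq\mathrm{Pa}_i\cup\{i\}\}$.

Replacing $\Sigma$ by $\hat\Sigma$ defines $\hat r_i$ and $\hat{\mathcal L}$. In reading (W), $\hat{\mathcal L}$ is the objective [1, Eq. (6)] for a numerical label, as in (2). The cross-entropy variant is covered in Section 4.1.

**Identification.** Theorem 2 of [1] presupposes Theorem 1 of [1], that is, that the invariant graph is identified. We take this to mean the following.

**Assumption 2.** $A_{\rm inv}$ is the unique candidate minimizing the population loss $\mathcal L$.

There are finitely many candidates, so this is equivalent to the existence of $\gamma>0$ such that every candidate satisfies

$$\mathcal L(A)-\mathcal L(A_{\rm inv})\ge\gamma\|A-A_{\rm inv}\|_1.\tag{3}$$

## 4. Method

### 4.1. Recovering the DAG from Samples

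Define

$$R=1+2K/\lambda,\qquad \kappa=\min\{u^\top\Sigma u:\|u\|_1=1,\ \|u\|_0\le R\},$$

$$t=\min\Big\{\kappa,\ \frac{\gamma}{4R},\ \frac{\gamma\kappa}{4K}\Big\}.$$

Note that $\lambda_{\min}(\Sigma)/R\le\kappa\le K$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, in either reading. Let $Q_1=Q_2=8K^2/t^2$ and $\delta\in(0,1)$. If $E\,|\mathcal D_L^e|>Q_1+Q_2\ln(d/\delta)$, then with probability at least $1-\delta$,*

$$\hat{\mathcal L}(A_{\rm inv})<\hat{\mathcal L}(A)\qquad\text{for every candidate }A\ne A_{\rm inv}.$$

Appendix A.1 contains the entire proof. The constants depend only on $K,\lambda,\kappa,\gamma$. Only the total sample size matters, so it can be reached by adding domains.

For a label with $C$ classes, [1] scores the label row by the cross-entropy of the logits $W(A_y^\top\odot z)$. If $W$ is fitted with entries in a finite set $\Gamma$, Theorem 1 remains true with constants that also depend on $C$ and $\Gamma$ (Appendix A.2).

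### 4.2. Identifying the DAG across Domains

The next result is not needed for Theorem 1. It shows that Assumption 2 can be derived from (2), with $\gamma$ and $\kappa$ bounded below independently of $d$.

Let $I$ index the $s\ge1$ invariant features and $S$ the spurious ones. The other features are private. Suppose that in each domain

$$z_j=\epsilon_j\ \ (j\notin S),\qquad y=\sum_{j\in I}a_jz_j+\epsilon_y,\qquad z_k=b_ky+\epsilon_k\ \ (k\in S).\tag{4}$$

The noises are centered and independent, and their laws may vary with the domain. Let $\omega_i>0$ be the variance of $\epsilon_i$ averaged over the domains. Put $\beta=\max\{\|a\|_1,\|b\|_\infty\}$ and

$$\mu=\min_{j\in I}a_j^2\omega_j\Big(1-\frac{\omega_j}{\omega_y+a_j^2\omega_j}\Big),\qquad c=\frac{\min_i\omega_i}{(s+2)(1+\beta)^2}.$$

**Theorem 2.** *In model (4), suppose that $\mu>0$, that $|b_k|\ge1$ for all $k\in S$, and that*

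$$0<2(s+1)\lambda\le\min\{\mu,\ c/(3s+2)\}.$$

*Then, in reading (M), the graph of (4) satisfies (3) with $\gamma=\lambda/3$. Moreover, $\kappa\ge c/R$.*

The proof is in Appendix A.3. With the other parameters fixed, spurious and private features thus affect the required sample size only through $\ln d$. The spurious noise may be much smaller than the label noise, which is the case where spurious features are easiest to fit.

## 5. Examples

### 5.1. Equal variances

Loh and Bühlmann [5] prove the following. If $v=Bv+\epsilon$, with $B$ acyclic and independent centered noises of equal positive variance, then $B$ is the unique acyclic minimizer of $\mathbb E\|v-Av\|_2^2$.

For such a model, Assumption 2 holds for all small $\lambda>0$. In (W), this follows from finiteness, provided $\Gamma$ contains the entries of $B$. In (M), the masks of least reconstruction error are those containing the support of $B$, and the penalty selects that support.

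### 5.2. Ablation of the hypotheses

**Effect of discreteness.** Even fitting the weights of $A_{\rm inv}$ to the data does not make (1) true over all real matrices.

**Proposition 1.** *Let $z_1=\epsilon_1$, $y=z_1+\epsilon_y$, $z_2=y+\epsilon_2$ and $z_3=y+\epsilon_3$, with independent standard Gaussian noises. Use the loss of (W) on all real acyclic matrices. For small $\lambda>0$, $\mathcal L$ has a unique minimizer, and its graph is the true one. Yet for every $n$, with probability at least $1/2$, no matrix with the true graph minimizes $\hat{\mathcal L}$.*

The proof is in Appendix A.4.

**Effect of identification.** Fix the domains and let $n\to\infty$. Then $\hat{\mathcal L}(A)\to\mathcal L(A)$ almost surely for each candidate. So any guarantee of the form (1), whatever its constants, forces $\mathcal L(A_{\rm inv})\le\mathcal L(A)$. Assumption 2 adds only the exclusion of ties.

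The assumption does not follow from (2) alone. In (4) with $d=s=1$, reversing the edge changes the loss (M) by exactly $\mu$, a threshold also found in [13]. The example $\omega_1=1$, $a_1=-1/2$, $\omega_y=1/4$ of [5] has $\mu=-1/4$.

**Effect of the sparsity penalty.** If $\lambda=0$, adding an edge to a mask never increases $\hat{\mathcal L}$. In (M), inequality (1) then fails unless the invariant graph is complete.

## 6. Conclusion

The recovery guarantee for invariant DAG search follows from entrywise concentration of one matrix and a row-by-row comparison. It holds for masks and for weights of finite precision, and it can fail for a continuum of weights.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

**Step 1: second moments concentrate.** This is the usual Chernoff argument. For $0\le\theta\le1$, the exponential series gives $e^{\theta x}\le1+\theta x+\theta^2(e^{|x|}-1)$. So $\mathbb Ee^{|X|}\le2$ implies $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2}$. For $n$ independent such variables and $0<\eta\le1$, Markov's inequality with $\theta=\eta/2$ gives

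$$\Pr\Big[\frac1n\sum_l(X_l-\mathbb EX_l)>\eta\Big]\le e^{-n\eta^2/4}.\tag{5}$$

This applies to $X=\pm v_iv_j/K$, by Assumption 1, the bound $|v_iv_j|\le(v_i^2+v_j^2)/2$, and convexity. Take $\eta=t/K$. Every entry of $\Delta=\hat\Sigma-\Sigma$ then lies in $[-t,t]$, except with probability at most

$$(d+1)(d+2)\,e^{-nt^2/(4K^2)}\le6d^2e^{-2}(\delta/d)^2\le\delta.$$

We work on this event, on which $|u^\top\Delta w|\le t\|u\|_1\|w\|_1$ for all $u,w$. Let $\hat A$ be any candidate minimizing $\hat{\mathcal L}$. It suffices to show that $\hat A=A_{\rm inv}$.

**Step 2: minimizers have small rows.** Replacing a row of a candidate by zero gives a candidate. A zero row costs $\Sigma_{ii}\le K$ in $\mathcal L$ and $\hat\Sigma_{ii}\le2K$ in $\hat{\mathcal L}$, whereas row $A_i$ costs at least $\lambda\|A_i\|_1$ in both. By minimality, every row of $\hat A$ and of $A_{\rm inv}$ has $\ell_1$ norm at most $2K/\lambda=R-1$.

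**Step 3: compare row by row.** Put $D_i=\hat r_i-r_i$. We claim that

$$|D_i(\hat A)-D_i(A_{\rm inv})|\le\frac\gamma2\,\|(\hat A-A_{\rm inv})_i\|_1.\tag{6}$$

In (W), let $u,w$ be the coefficient vectors of the two residuals. Both have $\ell_1$ norm at most $R$. The left side of (6) is $|(u-w)^\top\Delta(u+w)|\le2Rt\|u-w\|_1$, and $2Rt\le\gamma/2$.

In (M), every $u$ admissible for either row has $\|u\|_0\le R$. Hence $|u^\top\Delta u|\le t\|u\|_1^2\le(t/\kappa)\,u^\top\Sigma u$. Minimizing over $u$ gives $(1-t/\kappa)r_i\le\hat r_i\le(1+t/\kappa)r_i$. Since $r_i\le\Sigma_{ii}\le K$, we get $|D_i|\le tK/\kappa\le\gamma/4$ for both matrices. This proves (6), because equal rows give zero on the left and distinct binary rows are at distance at least $1$.

Summing (6) over $i$ and using (3),

$$0\ \ge\ \hat{\mathcal L}(\hat A)-\hat{\mathcal L}(A_{\rm inv})\ \ge\ \frac\gamma2\,\|\hat A-A_{\rm inv}\|_1 .$$

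Hence $\hat A=A_{\rm inv}$. ∎

### A.2. Categorical Labels

Now $r_y$ and $\hat r_y$ are the population and empirical cross-entropies, each minimized over $W\in\Gamma^{C\times d}$. Enlarge $K$ so that $K\ge\ln C$. A zero label row costs $\ln C$, so Step 2 is unchanged. Only (6) for the label row needs a new argument.

Let $\rho$ be the least distance between distinct allowed entries of $A$. A row of norm at most $R$ has at most $N=\lceil R/\rho\rceil$ nonzero entries. Each acts on the logits through its position, its value and one column of $W$. Such rows therefore produce at most $(c_0d)^N$ logit maps. The loss of each map satisfies

$$0\le\ell\le\ln C+c_1\sum_{j\in\mathrm{Pa}_y}(1+z_j^2).$$

Here $c_0,c_1$ depend only on $C$ and $\Gamma$. By Hölder's inequality and Assumption 1, $\mathbb Ee^{\ell/K'}\le2$ for some $K'$ depending only on $K,N,C,\Gamma$.

Apply (5) to $\pm\ell/K'$ with $\eta=\min\{1,\gamma\rho/(4K')\}$. All these empirical losses are within $\gamma\rho/4$ of their means, except with probability at most $2(c_0d)^Ne^{-n\eta^2/4}$. Enlarge $Q_1,Q_2$ so that this probability and that of Step 1 are each at most $\delta/2$. Minimizing over $W$ gives $|D_y|\le\gamma\rho/4$ for both matrices. Distinct rows are at distance at least $\rho$, so (6) follows. ∎

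### A.3. Proof of Theorem 2

All second moments are averaged over the domains. The noises are then orthogonal, with squared norms $\omega_i$, and $r_i(A_{\rm inv})=\omega_i$.

Write (4) as $v=Bv+\epsilon$. Given $u\ne0$, write $u^\top v=w^\top\epsilon$, so that $u=w-B^\top w$ and $\|u\|_1\le(1+\beta)\|w\|_1$. The support of $w$ lies in $\operatorname{supp}u\cup I\cup\{y\}$, so $\|w\|_0\le(s+2)\|u\|_0$. By Cauchy–Schwarz,

$$u^\top\Sigma u=\sum_i\omega_iw_i^2\ge c\,\|u\|_1^2/\|u\|_0.\tag{7}$$

Thus $\kappa\ge c/R$. Also, regressing $y$ on any $m$ features leaves an error of at least $c/(m+1)$.

Fix a candidate $A$ and a topological order of it. Let $f$ be the first node of $S\cup\{y\}$ in this order. Partition the nodes into the block $I\cup\{y,f\}$ and singletons. For a block, let $X$ be the sum of $r_i(A)-\omega_i$ over its nodes. Let $p$ and $q$ count the edges into its nodes that $A$ adds to and removes from $A_{\rm inv}$, respectively. We show that

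$$X\ge0,\qquad\text{and}\qquad X\ge2\lambda q\ \text{ if }p<2q.\tag{8}$$

Whether or not $p<2q$, this gives $X+\lambda(p-q)\ge\lambda(p+q)/3$. Summing over the blocks then proves (3) with $\gamma=\lambda/3$.

*Singletons.* The noise of a private or spurious feature is orthogonal to all other variables. A private feature therefore has $X=q=0$. For a spurious feature $k$, $X$ is $b_k^2$ times the error of regressing $y$ on $\mathrm{Pa}_k$. If $p<2q$, then $q=1$, $y\notin\mathrm{Pa}_k$ and $|\mathrm{Pa}_k|\le1$. So $X\ge c/2\ge2\lambda$.

*The remaining block.* Put $J=I\setminus\mathrm{Pa}_f$ and $V=\sum_{j\in J}a_j^2\omega_j$. The nodes preceding $f$ are invariant or private, hence mutually orthogonal. So $r_j(A)=\omega_j$ for $j\in I\setminus J$, and regressing $y$ on $\mathrm{Pa}_f$ leaves the error $\omega_y+V$.

Let $j\in J$. Variables other than $z_j$ involve $\epsilon_j$ and $\epsilon_y$ only through $a_j\epsilon_j+\epsilon_y$. Therefore

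$$r_j(A)\ge\min_\tau\big[(1-a_j\tau)^2\omega_j+\tau^2\omega_y\big]=\frac{\omega_j\omega_y}{\omega_y+a_j^2\omega_j}\ge\omega_j+\mu-a_j^2\omega_j .$$

The nodes of $I$ thus contribute at least $\mu|J|-V$ to $X$.

If $f=y$, then $r_y(A)-\omega_y=V$ and $q=|J|$. So $X\ge\mu q\ge2\lambda q$.

If $f\in S$, then $r_f(A)-\omega_f=b_f^2(\omega_y+V)\ge\omega_y+V$. So $X\ge r_y(A)\ge0$. Here $q\le s+1$. If $p<2q$, then $|\mathrm{Pa}_y|\le s+p\le3s+1$, and (7) gives $X\ge c/(3s+2)\ge2\lambda q$. This proves (8). ∎

### A.4. Proof of Proposition 1

*Population loss.* The unpenalized loss is coercive on the closed set of acyclic matrices. By the result of [5] quoted in Section 5.1, its unique minimizer is the true coefficient matrix $B$. For small $\lambda$, every minimizer of $\mathcal L$ is therefore close to $B$ and contains the three true edges. So it respects one of the orders $(z_1,y,z_2,z_3)$ and $(z_1,y,z_3,z_2)$.

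For each order the problem is strictly convex. Give $z_1\to y$ the weight $1-\lambda/2$, give $y\to z_2$ and $y\to z_3$ the weight $1-\lambda/4$, and set all other weights to zero. The reconstruction error then has derivative $-\lambda$ along the three true edges, and $-\lambda/2$ or $-\lambda$ along each other permitted edge. The subgradient conditions hold for both orders, so this matrix is the unique minimizer.

*Empirical loss.* Let $\alpha$ minimize $\hat{\mathbb E}(z_2-\alpha y)^2+\lambda|\alpha|$, and put $\xi=z_2-\alpha y$. Almost surely $\alpha$ is unique, and it depends only on the samples of $(y,z_2)$.

Suppose that a matrix with the true graph minimizes $\hat{\mathcal L}$. Its weight on $y\to z_2$ must be $\alpha$. Hence $\alpha\ne0$ and $2\hat{\mathbb E}[y\xi]=\lambda\operatorname{sign}\alpha$. The edge $z_3\to z_2$ can be added without creating a cycle, so optimality also requires

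$$\lambda\ \ge\ \big|2\hat{\mathbb E}[z_3\xi]\big|=\big|\lambda\operatorname{sign}\alpha+2\hat{\mathbb E}[\epsilon_3\xi]\big|.$$

Condition on the samples of $(y,z_2)$. If $\alpha=0$, no such matrix exists. Otherwise $\hat{\mathbb E}[y\xi]\ne0$, so $\xi$ does not vanish on the sample, and $\hat{\mathbb E}[\epsilon_3\xi]$ is a nondegenerate centered Gaussian. With probability $1/2$ it has the sign of $\alpha$, and then the displayed inequality fails. ∎
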